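\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WB}{W_{\mathrm B}}
\newcommand{\WI}{W_{\mathrm I}}

\title{Truthful and Exactly Minimax Best Paper Selection\\ on Every Authorship Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Authors' rankings of their own submissions can help a conference choose its best paper, but coauthorship makes these rankings hard to elicit. The standard remedy partitions the papers among the authors and discards comparisons between blocks. We give a truthful mechanism that loses nothing in worst-case accuracy. It builds a shortlist from all the rankings, and honest reporting is an equilibrium for every network, all quotas, and all monotone utilities, without convexity or additivity. With a quota of one and independent log-concave noise, it is \emph{exactly} minimax among all procedures, including those that are handed the true rankings. The problem is precisely as hard as selecting among $\nu$ unrelated papers, where $\nu$ is the largest number of papers no two of which share an author. When co-winners are permitted, the same optimal success probability is attained with authors who maximize their actual chance of an award. Finally, we prove a lower bound for all local mechanisms, a class that includes partition-based ones. On some networks with $N$ papers, they need the best paper to lead by nearly $\sqrt{2\log N}$ standard deviations, as if no rankings had been collected. Our mechanism needs a constant lead.
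\end{abstract}

\section{Introduction}

Large machine learning conferences choose a handful of award papers from thousands of candidates, using noisy review scores. The more candidates there are, the more likely it is that the highest score is due to luck. Authors can help, because they often know which of their own papers is strongest.

The Isotonic Mechanism \cite{su} collects this knowledge. An author ranks her submissions before they are reviewed, and their scores are projected onto the set of vectors that respect her ranking. Honest ranking is optimal if her utility is additive, nondecreasing and convex. Wen, Su, Collina, Deng and Su \cite{wen} adapted the mechanism to best paper awards by giving each author a \emph{quota} of nominations. For a single author with a quota of one, they proved that convexity is unnecessary.

Coauthorship is the main remaining obstacle. The usual approach splits the papers into blocks, each owned by one author, and adjusts scores within blocks \cite{su,guo,wen}. In the simulations of \cite{wen}, a rule that gives priority to papers ranked first by \emph{all} of their authors often does better. That rule, called Informed, Max, can be manipulated (Proposition~\ref{prop:winners}). This leaves a basic question. How well can a best paper be selected from all the authors' rankings, and how much of that accuracy must be given up for truthfulness? We make three contributions.

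\paragraph{Truthfulness without convexity or partitions:} We give a mechanism that is truthful on every network, for arbitrary author-specific quotas and all monotone utilities (Theorem~\ref{thm:truth}).

\paragraph{Exact optimality:} With a quota of one, its worst-case accuracy equals that of the best procedure with honest authors, on every network and at every noise level (Theorem~\ref{thm:minimax}). For any fixed number of awards, we find the sharp asymptotic threshold under Gaussian noise (Theorem~\ref{thm:several}).

\paragraph{Limits of partitioning:} With teams of size $r$, the best partition can face $r$ times as many competitors as necessary (Proposition~\ref{prop:partition}). With unrestricted teams, a much larger class of mechanisms can be almost no better than the raw scores (Theorem~\ref{thm:local}).

\subsection{Best Paper Recommending Procedure}\label{sec:procedure}

Each author $a$ has a quota $k_a\ge1$ and ranks all of her papers. Starting with no labels, apply the following rules until neither gives a new label.
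\begin{itemize}
\item[(A)] \emph{Admit} a paper $p$ if every author $a$ of $p$ ranks fewer than $k_a$ undismissed papers above $p$.
\item[(D)] \emph{Dismiss} a paper $p$ if some author $a$ of $p$ ranks at least $k_a$ admitted papers above $p$.
\end{itemize}
The admitted papers form the \emph{shortlist} $S$. Call a paper \emph{unanimous} if each of its authors $a$ ranks it among her first $k_a$, and let $Q$ be the set of unanimous papers. Rule (A) gives $Q\subseteq S$.

Suppose that $F$ awards are planned and that paper $p$ has review score $y_p$. As in \cite{wen}, we distinguish two cases according to what the committee sees.

\paragraph{Blind Case:} The committee sees $S$ and the scores. The winners $\WB$ are the $F$ highest-scoring papers of $S$, or all of $S$ if $|S|<F$.

\paragraph{Informed Case:} The committee also sees $Q$. The winners are
\[
\WI=\bigl\{p\in S:\ \text{fewer than $F$ papers $q\in Q$ have } y_q>y_p\bigr\}.
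\]
Thus every shortlisted paper can win, but only unanimous papers set the bar. We always have $\WB\subseteq\WI$, and we call the papers of $\WI\setminus\WB$ \emph{co-winners}. Neither protocol uses the noise distribution, and both run in polynomial time.

\subsection{The Chance of Winning as the Utility Function}

In \cite{wen}, an author's utility depends on her own scores and is interpreted as a probability of winning. The actual probability also depends on the competition, which her report can change. The Informed protocol is designed for this difficulty.

Take $F=1$ and quotas of one. Let one author own papers $1,2$ and another own papers $2,3$, and let the true order be $1,2,3$. Only paper $1$ is unanimous. The second author could make paper $3$ unanimous by lying, and would then win whenever $y_3>y_1$. Our procedure gives her that chance without the lie. It admits $1$, dismisses $2$, and admits $3$. Paper $1$ wins, and paper $3$ is a co-winner if $y_3>y_1$.

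In general, an author can change which of her rivals' papers are shortlisted, but she cannot change which of them are unanimous. The bar set by her rivals is therefore out of her control. Table~\ref{tab:summary} summarizes the guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Winners & Truthful for & Exactly minimax for\\
\midrule
\textbf{Blind} & exactly one & monotone score utilities & every nondecreasing loss\\
\textbf{Informed} & at least one & these, and the chance of winning & all winners being near the best\\
\bottomrule
\end{tabular}
\caption{Guarantees on every network, for $F=1$ and quotas of one.}\label{tab:summary}
\end{table}

\section{Theoretical Results}

We first state the model, then collect three lemmas, and then prove truthfulness, optimality and uniqueness.

\subsection{Modeling Framework}

\paragraph{Authorship Network.} There are $N$ papers, each with at least one author. Author $a$ owns the set $I_a$. A \emph{matching} is a set of papers no two of which share an author. Let $\nu$ be the size of a largest matching, $\tau$ the least number of authors who together own every paper, and $r$ the largest number of authors of a paper. Then $\nu\le\tau\le r\nu$, because the authors of a largest matching together own every paper.

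\paragraph{Authors and Reviewers.} Paper $p$ has true score $R_p\in\mathbb R$ and review score $y_p=R_p+\epsilon_p$. Rankings are submitted before the review scores are seen. Our two assumptions follow \cite{wen,guo}.

\begin{assumption}\label{as:order}
There is a total order $\succ$ on the papers such that $p\succ q$ implies $R_p\ge R_q$. Each author knows its restriction to her own papers.
\end{assumption}

\begin{assumption}
The noise vector $\epsilon$ is exchangeable. To avoid tied review scores, we also assume that it has a density.
\end{assumption}

An \emph{instance} is a pair $(R,\succ)$. The words ``best'' and ``better'' refer to $\succ$. The \emph{honest profile} consists of the restrictions of $\succ$ to the sets $I_a$.

\paragraph{Utility.} Let $Z_a$ be the multiset of pairs $(R_p,y_p)$ for $p\in S\cap I_a$. A \emph{monotone utility} is a function
\[
U_a\bigl(Z_a;\ (y_q)_{q\in Q\setminus I_a}\bigr)
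\]
that does not decrease when a pair is added to $Z_a$ or a coordinate of a pair is increased. Its dependence on the second argument is arbitrary. We assume that the expectations below exist. There are two main examples.
\begin{enumerate}
\item Any monotone function of the author's shortlisted scores $z_1\ge z_2\ge\cdots$. This includes the form $\sum_iU_i(z_i)$ of \cite{wen}, with each $U_i$ merely nonnegative and nondecreasing.
\item The indicator that she wins at least one award under the Informed protocol. This happens exactly when she has a shortlisted paper and her highest shortlisted score is exceeded by fewer than $F$ scores in $Q\setminus I_a$.
\end{enumerate}
A mechanism is \emph{truthful} if, on every instance, honesty maximizes each author's expected utility when the others are honest.

\paragraph{Selection Quality.} A \emph{procedure} is any map, possibly randomized, from rankings and review scores to a set of winners. Its accuracy is always evaluated at the honest profile, whether or not it is truthful. Let $R_{(F)}$ be the $F$th largest true score and let $\delta>0$. An outcome is \emph{$\delta$-correct} if there are at least $F$ winners and \emph{every} winner $p$ has $R_p>R_{(F)}-\delta$. Naming more than $F$ winners gives no advantage under this criterion. Define
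\[
P_{m,F}(\delta)=\PP\Bigl(\delta+\min_{i\le F}\epsilon_i>\max_{F<j\le m}\epsilon_j\Bigr),
\qquad P_m(\delta)=P_{m,1}(\delta),
\]
with $P_{F,F}=1$. These quantities are nonincreasing in $m$.

\subsection{Preliminaries and Technical Background}

\begin{lemma}\label{lem:basic}
For any reports, the final labels do not depend on the order in which the rules are applied. No paper receives both labels, and $|S\cap I_a|\le k_a$ for every $a$. At the honest profile every paper is labeled, and $S$ is obtained by scanning the papers from best to worst and keeping each one whose authors all have unused quota.
\end{lemma}

\begin{proof}
Once a rule applies to a paper, it still applies after more labels are added. Every run therefore ends at the smallest collection of labels that is closed under both rules.

Suppose that $p$ is the first paper to receive both labels. By (D), some author $a$ ranks $k_a$ admitted papers above $p$. By (A), one of them has already been dismissed, which contradicts the choice of $p$. If $a$ had $k_a+1$ admitted papers, the lowest of them would also be dismissed, so the quota holds.

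At the honest profile, use induction along $\succ$. If all papers better than $p$ are labeled, the undismissed ones among them are exactly the admitted ones. Then (A) applies to $p$ if all of its authors have unused quota, and (D) applies otherwise.
\end{proof}

The next lemma shows that an author chooses from a menu that she cannot influence.

\begin{lemma}\label{lem:menu}
Fix the reports of all authors except $a$. There is a set $O_a\subseteq I_a$ such that $S\cap I_a\subseteq O_a$ for every report of $a$. If a report leaves none of her papers unlabeled, then $S\cap I_a$ consists of the first $\min\{k_a,|O_a|\}$ papers of $O_a$ in that report.
\end{lemma}

\begin{proof}
Consider the \emph{relaxed process}, in which $k_a$ is replaced by $N+1$. It does not depend on the report of $a$. Let $O_a$ be the set of her papers that it admits.

Run the actual process one step at a time. Author $a$ causes no dismissal before her $k_a$th paper is admitted. Hence every step up to and including that admission is also a legal step of the relaxed process. None of her papers is admitted afterwards, so $S\cap I_a\subseteq O_a$.

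Now suppose that all her papers are labeled. If fewer than $k_a$ are admitted, the entire run is legal in the relaxed process. Her other papers are then dismissed there too, and $S\cap I_a=O_a$.

Otherwise, let $p$ be the lowest of her $k_a$ admitted papers in her report. When $p$ was admitted, at most $k_a-1$ of the papers she ranks above $p$ were undismissed. These must be her other admitted papers, which are never dismissed. All remaining papers that she ranks above $p$ had been dismissed by then, in steps that are legal in the relaxed process. So they are not in $O_a$.
\end{proof}

The last lemma is the classical exchange argument of ranking and selection \cite{bg,hall}.

\begin{lemma}\label{lem:bayes}
Let the noise be i.i.d.\ with a log-concave density $f$. Assign the entries of a fixed $\theta\in\mathbb R^m$ as true scores to $m$ papers, in uniformly random order. Given the review scores, the assignment that follows their order is a posterior mode. Moreover, the highest-scoring paper minimizes the posterior mean of $\ell(R_p)$ for every nonincreasing $\ell$.
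\end{lemma}

\begin{proof}
Let $y_i>y_j$ and $s>t$. Log-concavity gives
\[
f(y_i-s)f(y_j-t)\ge f(y_i-t)f(y_j-s).
\]
So an assignment with $(R_i,R_j)=(s,t)$ has posterior weight $w$ at least the weight $w'$ of the assignment with these two values exchanged. Repeated exchanges prove the first claim. The two assignments together contribute $(w-w')(\ell(s)-\ell(t))\le0$ to the posterior mean of $\ell(R_i)-\ell(R_j)$. Summing over such pairs proves the second.
\end{proof}

\subsection{Main Theoretical Guarantees}

\begin{theorem}[Truthfulness]\label{thm:truth}
For every network and all quotas, the mechanism is truthful for all monotone utilities. In particular, under the Informed protocol, honesty maximizes each author's probability of winning at least one award.
\end{theorem}

\begin{proof}
Let $S$ be the honest shortlist and $S'$ the shortlist after author $a$ deviates. By Lemmas~\ref{lem:basic} and~\ref{lem:menu}, $S\cap I_a$ consists of the best $\min\{k_a,|O_a|\}$ papers of $O_a$, while $S'\cap I_a$ is a subset of $O_a$ of size at most $k_a$. So there is an injection $\phi:S'\cap I_a\to S\cap I_a$ with $R_{\phi(p)}\ge R_p$. Extend it to a permutation of all papers that fixes those outside $I_a$.

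Evaluate the honest report with noise $\epsilon$, and the deviation with noise $\epsilon'_p=\epsilon_{\phi(p)}$. These vectors have the same distribution. For each $p\in S'\cap I_a$,
\[
(R_p,\ R_p+\epsilon'_p)\le(R_{\phi(p)},\ R_{\phi(p)}+\epsilon_{\phi(p)})
\]
coordinatewise. Whether a paper is unanimous depends only on the reports of its own authors. Hence $Q\setminus I_a$ is the same under both reports, and so are its review scores. By monotonicity, the honest utility is at least the utility of the deviation for every $\epsilon$. Taking expectations completes the proof.
\end{proof}

We now turn to accuracy.

\begin{lemma}\label{lem:bounds}
\begin{enumerate}
\item[(i)] If the $F$ best papers belong to $Q$, both protocols are $\delta$-correct with probability at least $P_{|S|,F}(\delta)$.
\item[(ii)] Suppose the noise is i.i.d.\ with a log-concave density and $\nu\ge F$. For every procedure, there is an instance on which it is $\delta$-correct with probability at most $P_{\nu,F}(\delta)$.
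\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T$ be the set of the $F$ best papers. Since $S$ does not depend on the noise, the event
\[
\delta+\min_{t\in T}\epsilon_t>\max_{p\in S\setminus T}\epsilon_p
\]
has probability $P_{|S|,F}(\delta)$. On this event, every $p\in S$ with $R_p\le R_{(F)}-\delta$ is outscored by all of $T\subseteq Q$, so $p\notin\WI$. Since $\WB\subseteq\WI$ and $|\WB|=F$, both outcomes are $\delta$-correct.

(ii) Fix a matching $J$ of size $\nu$. For $\theta\in\mathbb R^\nu$, define a prior $\Pi_\theta$ on instances as follows. Assign the entries of $\theta$ to $J$ in uniformly random order. Give the other papers fixed, distinct, negative true scores below $\min\theta$. Each author has at most one paper in $J$, ranks it first, and ranks the rest in a fixed order. The honest profile is therefore the same for all these instances. Only the review scores on $J$ carry information, and Lemma~\ref{lem:bayes} applies to them.

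Let $\theta$ have $F$ entries equal to $\delta$ and the rest equal to zero. An outcome is $\delta$-correct exactly when the winners are the $F$ papers with true score $\delta$. By Lemma~\ref{lem:bayes}, the best guess is the $F$ highest-scoring papers of $J$, and it succeeds with probability $P_{\nu,F}(\delta)$. No procedure does better on average under $\Pi_\theta$, which proves the claim.
\end{proof}

\begin{theorem}[Exact Minimax Optimality]\label{thm:minimax}
Let $F=1$, let all quotas be one, and let the noise be i.i.d.\ with a log-concave density. The following hold on every network.
\begin{enumerate}
\item[(a)] For every $\delta>0$,
\[
\sup_{\text{procedures}}\ \inf_{\text{instances}}\ \PP(\text{the outcome is $\delta$-correct})=P_\nu(\delta).
\]
Both protocols attain this value, simultaneously for all $\delta$.
\item[(b)] Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing. Among all procedures that name a single winner $\hat p$, the Blind protocol minimizes the worst-case risk $\sup\E L(R_{(1)}-R_{\hat p})$. The minimum equals the minimax risk for $\nu$ papers with no authors in common.
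\end{enumerate}
\end{theorem}

\begin{proof}
The best paper is unanimous, and $S$ is a matching by Lemma~\ref{lem:basic}. Hence $|S|\le\nu$, and (a) follows from Lemma~\ref{lem:bounds}.

For (b), given $\theta\in\mathbb R^m$, let $\hat\imath$ maximize $\theta_i+\epsilon_i$ and put
\[
V(\theta)=\E L(\max\theta-\theta_{\hat\imath}),\qquad V_m=\sup_{\theta\in\mathbb R^m}V(\theta).
\]
Append a coordinate to $\theta$ and send it to $-\infty$. For each noise realization the loss eventually equals its original value, so Fatou's lemma gives $V_m\le V_{m+1}$. Because $S$ contains the best paper, the Blind protocol has risk $V((R_p)_{p\in S})\le V_\nu$.

Conversely, take any $\theta\in\mathbb R^\nu$. Under $\Pi_\theta$, a paper outside $J$ is worse than every paper in $J$. By Lemma~\ref{lem:bayes}, the Bayes rule picks the highest-scoring paper of $J$, and its risk is $V(\theta)$. Every procedure therefore has worst-case risk at least $V_\nu$. The same argument applies to a network of $\nu$ unrelated papers.
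\end{proof}

When several awards are given, one author may deserve more than one of them. This is the explanation offered in \cite{wen} for the setting in which Informed, Max falls below the raw scores. Theorem~\ref{thm:truth} allows us to raise the quota without assuming convexity.

\begin{theorem}[Several Awards]\label{thm:several}
\begin{enumerate}
\item[(a)] If all quotas equal $F$, the honest shortlist contains the $F$ best papers and has size at most $F\tau$. Both protocols are $\delta$-correct with probability at least $P_{|S|,F}(\delta)$.
\item[(b)] Fix $F$ and $c>0$, let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$, and put $\delta=c\,\sigma\sqrt{2\log\nu}$. Consider any sequence of networks with $\nu\to\infty$. If $c<1$, the worst-case probability of being $\delta$-correct tends to zero for every procedure. If $c>1$, it tends to one for a randomized variant of either protocol that is truthful for all monotone utilities.
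\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the $F$ best papers are unanimous, and each of $\tau$ covering authors has at most $F$ shortlisted papers. Lemma~\ref{lem:bounds}(i) gives the claim.

For (b), the maximum of $m$ independent standard Gaussians, divided by $\sqrt{2\log m}$, tends to one in probability. The case $c<1$ thus follows from Lemma~\ref{lem:bounds}(ii).

For $c>1$, place the papers independently and uniformly into $D=\lceil\log\nu\rceil$ groups. Run rules (A) and (D) in each group, with the restricted rankings and a quota of one per group. Let $S$ and $Q$ be the unions of the resulting shortlists and unanimous sets. Given the groups, the injections in the proof of Theorem~\ref{thm:truth} can be built group by group, and $Q\setminus I_a$ still does not depend on the report of $a$. So this variant is truthful.

We have $|S|\le D\nu$. With probability at least $1-F^2/D$, the $F$ best papers fall in different groups and hence belong to $Q$. By the proof of Lemma~\ref{lem:bounds}(i), the success probability is at least $(1-F^2/D)P_{D\nu,F}(\delta)$. This tends to one because $\log(D\nu)\sim\log\nu$.
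\end{proof}

With quotas of one, the shortlist is forced by incentives. A \emph{shortlisting rule} maps each profile to a possibly random set of papers. In the next theorem, utilities are monotone functions of $Z_a$ alone. A rule is \emph{group truthful} if no group of authors can deviate from the honest profile so that every member strictly gains.

\begin{theorem}[Uniqueness]\label{thm:unique}
With quotas of one, the rule $S$ is group truthful. Conversely, suppose that a group truthful rule returns, at every honest profile, a matching that contains the best paper almost surely. Then it equals $S$ almost surely at every honest profile. If no two papers have two authors in common, truthfulness suffices for the converse.
\end{theorem}

\begin{proof}
Let a group $C$ deviate, and let $p$ be the best paper of the honest shortlist with an author in $C$. By induction along $\succ$, every paper better than $p$ keeps its label. Indeed, such a paper, if it was admitted, has only honest authors, and the papers they rank above it remain dismissed. If it was dismissed, it lies below a better admitted paper in the ranking of one of that paper's authors, who is honest. So an author of $p$ in $C$ obtains no paper better than $p$, and does not gain. If there is no such $p$, the induction shows that all papers of $C$ remain dismissed.

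For the converse, we show by induction on $t$ that the rule agrees with $S$ on the first $t$ papers of every order. The case $t=1$ is assumed. Let $q$ and $p$ occupy positions $t$ and $t+1$. If $p\notin S$, then $p$ shares an author with a better paper of $S$. The rule selects that paper, so it omits $p$.

If $p\in S$, exchange $p$ and $q$ in the order. By Lemma~\ref{lem:basic}, $p$ is still in $S$ for the new order, so the rule selects it there by induction. If $p$ and $q$ share no author, the two profiles coincide and we are done.

Otherwise, their common authors can produce the new profile by a joint deviation. Take distinct true scores, and let each of these authors have utility one if she has a selected paper among the $t+1$ best, and zero if not. The deviation gives each of them utility one. None of them has a selected paper among the first $t$ at the honest profile, so honesty gives each the probability that $p$ is selected. That probability must be one. Under the final hypothesis, the deviating group is a single author.
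\end{proof}

\section{Analysis of the Number of Winners}

The Informed protocol may give extra awards. By Lemma~\ref{lem:bounds}, for $F=1$ and quotas of one, a paper that leads all others by $\delta$ is the sole winner with probability at least $P_\nu(\delta)$. The next result explains why co-winners arise and bounds their number.

\begin{proposition}\label{prop:winners}
Let $F=1$ and let all quotas be one.
\begin{enumerate}
\item[(a)] There is a network on which no procedure that always names exactly one unanimous paper is truthful for the probability of winning. This applies to Informed, Max.
\item[(b)] Let $\rho$ be the maximum of $|S\cap T|/|Q\cap T|$ over nonempty initial segments $T$ of $\succ$. Under i.i.d.\ noise, $\E|\WI|\le\rho$.
\item[(c)] Under the Blind protocol, an author of $p\in S$ can raise her probability of winning by at most $\PP(p\in\WI\setminus\WB)$. These bounds sum over $p\in S$ to $\E|\WI|-1$. Other authors cannot gain.
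\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take two authors with papers $\{1,2\}$ and $\{2,3\}$, and let $R=0$. If both rank paper $2$ last, one of the papers $1,3$ wins with probability at least $1/2$. Say it is paper $3$. Under the true order $1\succ2\succ3$, the second author never wins if she is honest. By reversing her ranking, she wins with probability at least $1/2$.

(b) Let $h(t)=\PP(t+\epsilon_0>\max_{q\in Q}y_q)$, where $\epsilon_0$ is an independent copy of the noise. A paper $p\in S\setminus Q$ wins with probability $h(R_p)$, and a paper $p\in Q$ wins with probability at least $h(R_p)$. Exactly one paper of $Q$ wins, so $\sum_{p\in Q}h(R_p)\le1$. The values $h(R_p)$ are nonnegative and nonincreasing along $\succ$. Summation by parts gives
\[
\sum_{p\in S\setminus Q}h(R_p)\le(\rho-1)\sum_{p\in Q}h(R_p)\le\rho-1.
\]

(c) We have $\WB\subseteq\WI$ under every report. By Theorem~\ref{thm:truth}, no report gives an author a greater chance of owning a paper in $\WB$ than her honest chance of owning one in $\WI$. Subtracting her honest chance for $\WB$ gives the bound.
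\end{proof}

A committee that may withhold the award can make co-winners rare on every instance. It can require a shortlisted paper to beat all other unanimous papers by a margin $\Delta>0$. Theorem~\ref{thm:truth} still applies. Let $b$ be the best paper and let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$. With probability at least $1-\nu e^{-\Delta^2/(4\sigma^2)}$, every $p\in S$ has $\epsilon_p-\epsilon_b<\Delta$. On this event no paper other than $b$ wins, and $b$ does win if it leads by at least $2\Delta$.

\section{Comparison with Partition-Based Procedures}

\subsection{Fixed Partitions}

Fix a partition of the papers into blocks, each contained in some $I_a$. Call the best paper of a block its \emph{leader}. Throughout this section $F=1$, and our protocols use quotas of one.

\begin{proposition}\label{prop:partition}
\begin{enumerate}
\item[(a)] On every instance and for every such partition, the probability that the best paper is the sole winner of either protocol is at least the probability that it outscores all other leaders.
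\item[(b)] Under i.i.d.\ log-concave noise, a procedure that uses only the review scores and the rankings within blocks is $\delta$-correct with worst-case probability at most $P_\tau(\delta)$. For all $r$ and $\nu$, there is a network with $\tau=r\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The papers of $S$ lie in different blocks. Sending each to its leader is an injection that fixes the best paper and lowers no true score. Permute the noise along this injection, as in Theorem~\ref{thm:truth}. This shows that the best paper is at least as likely to outscore the rest of $S$ as to outscore the other leaders. If it outscores the rest of $S$, it is the sole winner.

(b) There are at least $\tau$ blocks. Repeat the proof of Lemma~\ref{lem:bounds}(ii), with $J$ containing one paper from each block. The rankings within blocks are again uninformative, and the bound follows.

For the example, take $2r-1$ authors and one paper for each set of $r$ of them. Any two papers share an author. Any $r-1$ authors miss some paper, so $r$ are needed for a cover. Take $\nu$ disjoint copies of this network.
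\end{proof}

For instance, standard Gumbel noise gives $P_m(\delta)=e^\delta/(e^\delta+m-1)$. On these networks our guarantee exceeds that of the best fixed partition by a factor of at least $P_\nu(\delta)/P_{r\nu}(\delta)$, which tends to $r$ as $\nu\to\infty$.

\subsection{All Local Mechanisms}

One might hope to close this gap with random partitions or other score adjustments. We show that no mechanism with the following property can do so.

\begin{definition}
Consider a shortlisting rule or an award procedure. Let $x_p(\pi)$ be the probability that it selects $p$ at the honest profile $\pi$ when $R=0$. It is \emph{local} if $x_p(\pi)$ depends only on the rankings of the authors of $p$.
\end{definition}

Selecting the highest adjusted score from a partition-based Isotonic Mechanism, with ties broken uniformly, is local. Indeed, at $R=0$ a change of ranking in another block amounts to permuting exchangeable noise within that block. Selecting the highest-scoring leader is local for the same reason, and so is every mixture of local rules. Our mechanism is not local, because a dismissal can free the quota of other authors.

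In the next theorem, truthfulness refers only to an author's expected number of selected papers. When there is one winner, this is her probability of winning.

\begin{theorem}[The Cost of Locality]\label{thm:local}
Fix $\eta\in(0,1)$. For all large $N$, there is a network with $N$ papers and $\nu\le\lceil5/\eta\rceil$ on which the following hold.
\begin{enumerate}
\item[(a)] Every local truthful shortlisting rule that always includes the best paper has expected size at least $N^{1-\eta}$ at some honest profile.
\item[(b)] Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$, let $\delta=(1-\eta)\sigma\sqrt{2\log N}$, and fix a constant $C$. Every local truthful procedure with at most $C$ winners in expectation is $\delta$-correct with worst-case probability $o(1)$.
\end{enumerate}
\end{theorem}

For comparison, the highest raw score is $\delta$-correct with probability $1-o(1)$ at $\delta=(1+\eta)\sigma\sqrt{2\log N}$. On the same network, our shortlist has at most $\lceil5/\eta\rceil$ papers. The Informed protocol is truthful in the required sense, has a bounded number of winners, and fails with probability at most $\lceil5/\eta\rceil e^{-\delta^2/(4\sigma^2)}$ for every $\delta$.

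\begin{proof}
We show that locality and truthfulness force the selection probabilities to be polynomials of low degree. Such polynomials cannot concentrate on the top of the order.

\paragraph{Step 1: The network.} Put $s=\lceil5/\eta\rceil$, $u=N^{-2/s}$ and $\omega=\lceil3u^{-1}\log N\rceil$. Form a random graph on the papers, making each pair nonadjacent independently with probability $u$. The expected number of independent sets of size $s+1$ is
\[
\binom N{s+1}u^{s(s+1)/2}\le\frac1{(s+1)!}.
\]
The expected number of cliques of size $\omega+1$ is at most
\[
\bigl(Ne^{-u\omega/2}\bigr)^{\omega+1}\le N^{-(\omega+1)/2}.
\]
For large $N$, some graph has neither. For each of its edges, create an author who owns the two endpoints. Also give each paper an author with no other paper. Matchings are now independent sets, so $\nu\le s$. Since $4/s<\eta$, we also have $4\omega^2\le N^\eta$ for large $N$.

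\paragraph{Step 2: Low degree.} At $R=0$, every total order is a possible true order. By locality, $x_p$ is a function $g_p(T)$ of the set $T$ of papers better than $p$, and it depends only on the neighbors of $p$ in $T$. For $q\notin T$, write $\partial_qg(T)=g(T\cup\{q\})-g(T)$. Then $\partial_qg_p=0$ whenever $p$ and $q$ are nonadjacent.

Let $p$ and $q$ be adjacent. Compare two orders that begin with $T$, continue with $p,q$ or with $q,p$, and otherwise agree. Their profiles differ only in the report of the author of $\{p,q\}$. Each is a deviation from the other, so truthfulness gives
\[
g_p(T)+g_q(T\cup\{p\})=g_q(T)+g_p(T\cup\{q\}).
\]
That is, $\partial_qg_p=\partial_pg_q$. For nonadjacent pairs this identity holds because both sides vanish. Consequently, if $p,q,q'$ are distinct and $q,q'$ are nonadjacent, then
\[
\partial_{q'}\partial_qg_p=\partial_{q'}\partial_pg_q=\partial_p\partial_{q'}g_q=0.
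\]
Expand $g_p(T)=\sum_{K\subseteq T}c_p(K)$, where $c_p(K)=\bigl(\prod_{q\in K}\partial_q\bigr)g_p(\varnothing)$. We have shown that $c_p(K)=0$ unless $K\cup\{p\}$ is a clique. In particular, $c_p(K)=0$ when $|K|\ge\omega$.

\paragraph{Step 3: Averaging.} Give the papers independent uniform positions in $[0,1]$, with smaller positions being better. Conditional on position $t$, paper $p$ is selected with probability
\[
h_p(t)=\sum_Kc_p(K)\,t^{|K|}.
\]
This polynomial is nonnegative on $[0,1]$ and has degree less than $\omega$. Let $H\ge h_p(0)=g_p(\varnothing)$ be its maximum there. Markov's inequality states that a polynomial $h$ of degree at most $n$ satisfies $\max_{[0,1]}|h'|\le2n^2\max_{[0,1]}|h|$. Hence $|h_p'|\le2\omega^2H$. Integrating over an interval of length $1/(2\omega^2)$ on one side of a maximizer gives
\[
\int_0^1h_p(t)\,dt\ge\frac H{4\omega^2}\ge N^{-\eta}g_p(\varnothing).
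\]
The sum of these integrals is the expected number of selected papers under a random order. Therefore
\begin{equation}\label{eq:key}
\sum_pg_p(\varnothing)\le N^\eta\max_\pi\sum_px_p(\pi).
\end{equation}

\paragraph{Step 4: Conclusion.} In (a), $g_p(\varnothing)=1$ for every $p$, and \eqref{eq:key} is the claim.

In (b), \eqref{eq:key} gives a paper $p$ with $g_p(\varnothing)\le CN^{-(1-\eta)}$. Fix an order with $p$ first, and raise $R_p$ from $0$ to $\delta$. The honest profile is unchanged, and a $\delta$-correct outcome must now include $p$. Let $\Phi$ be the standard normal distribution function. By the Neyman--Pearson lemma, $p$ wins with probability at most
\[
\Phi\Bigl(\frac\delta\sigma+\Phi^{-1}\bigl(CN^{-(1-\eta)}\bigr)\Bigr)
=\Phi\Bigl(\bigl(1-\eta-\sqrt{1-\eta}+o(1)\bigr)\sqrt{2\log N}\Bigr).
\]
This tends to zero because $\sqrt{1-\eta}>1-\eta$.
\end{proof}

\section{Conclusions}

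Authors' rankings reduce the worst-case problem of finding the best of $N$ papers to that of finding the best of $\nu$ papers, and no further. A truthful mechanism achieves this entire reduction on every network. On some networks, doing so requires that an author's report affect papers she did not write.

\subsection{Contributions in Relation to Prior Work}

The best paper setting, the quotas, and the Blind and Informed cases are due to Wen et al.\ \cite{wen}. Their theorems concern one author, and they assess selection quality by simulation. They propose better Informed protocols, non-additive utilities and variable quotas as future directions. Theorems~\ref{thm:truth}, \ref{thm:minimax} and~\ref{thm:several} address all three. Our set $Q$ comes from their Informed, Max rule.

Guo, Su, Wu and Xu \cite{guo} proved that truthfulness forces a global partition within a class of isotonic mechanisms, and left other classes open. For selection, Theorems~\ref{thm:minimax} and~\ref{thm:local} show that leaving this class can bring an unbounded improvement. Zhang, Schoenebeck and Su \cite{zhang} removed convexity for acceptance decisions by reviewing papers in sequence. They handle coauthorship by assigning each paper to one author.

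With quotas of one, our shortlist is the top-coalition construction for coalition formation under a common ranking \cite{fs,bks}, and we do not claim that construction as new. Theorem~\ref{thm:unique} is a counterpart, for randomized rules and honest profiles, of known links between strategy-proofness and the core \cite{sonmez,tak03}. The closest is Takamiya's theorem on coalitional unanimity \cite{tak13}. The criterion of $\delta$-correctness and the optimality of the highest score among unrelated items are classical \cite{bg,bech,hall}. The proof of Theorem~\ref{thm:local} uses Erd\H{o}s's probabilistic method for Ramsey graphs \cite{as}, and symmetrization followed by Markov's inequality as in \cite{ns}.

What we add is the use of this shortlist to elicit rankings under arbitrary quotas, the unanimous bar that makes the actual chance of winning a valid utility, the exact minimax value on every network, and the lower bound for local mechanisms.

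\subsection{Limitations and Future Directions}

\paragraph{A Fixed Number of Awards.} The Blind protocol gives exactly $F$ awards, but it is not exactly truthful for the probability of winning. The Informed protocol is, but it may name co-winners, and the bound $\rho$ can be as large as $\nu$. We do not know whether one procedure can always name a single winner, be truthful for the probability of winning, and attain $P_\nu(\delta)$. For quotas above one, our guarantee concerns winning at least one award and does not cover the number of awards won.

\paragraph{Disagreement and Collusion.} Truthfulness here is an equilibrium property under Assumption~\ref{as:order}. Cyclic rankings can leave papers unlabeled, and can even leave the shortlist empty. By Lemma~\ref{lem:menu}, honesty remains a best response for an author whenever it leaves none of her own papers unlabeled. Accuracy under disagreement remains to be studied. The group guarantee of Theorem~\ref{thm:unique} does not cover the probability of winning.

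\paragraph{Real Conferences.} Our optimality results concern the worst case over true scores. The networks of Theorem~\ref{thm:local} have large teams, as they must, since $\tau\le r\nu$. The size of the gain on real authorship networks is an empirical question that we have not examined.

\end{document}
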